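# Lexicographic SARSA: A Sharp Tolerance Threshold, and PSPACE-Hardness Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based lexicographic reinforcement learning [Skalse et al., 2022] treats actions as tied when their estimated values are within a tolerance $\tau$. Its convergence theorem requires $\tau$ to be below the action gap $g$. We show that this is insufficient for SARSA and Expected SARSA, and that the sharp condition is $g/\tau>H$, where $H=1/(1-\gamma)$. For $\gamma\ge 3/4$, predicting whether these tabular algorithms converge is PSPACE-hard even when $g/\tau>H-3$. One construction works for every adaptive schedule of sufficiently small learning and exploration rates. With harmonic learning rates, convergence can take doubly exponential time. Once $\tau$ may exceed $g$, it is PPAD-hard to find even an approximate on-policy fixed point.

## 1 Introduction

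An agent with ranked objectives should consult a lower-priority reward only when the higher-priority rewards are tied. Learned values are rarely exactly equal, so the algorithm VB-LRL of Skalse et al. [2022] declares a tie whenever they are within a tolerance $\tau$. Their Theorem 1 asserts convergence to an optimal policy when $\tau$ is below the gaps between the true action values. Their Proposition 1 bounds the loss on the first two rewards for any $\tau$. They leave open whether the policy can oscillate, and suggest that this is unlikely.

In this paper we study how large the tolerance can be for two of the three update rules in those results, SARSA and Expected SARSA. These rules evaluate the policy being followed, so each tolerated loss alters the estimates that decide what else is tolerated. We show that both results fail for these rules, and we find the correct threshold. Our main construction shows that this feedback can carry out arbitrary polynomial-space computations, under the gap condition of their theorem. Unless P = PSPACE, no efficient test identifies the instances on which the algorithm succeeds.

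### 1.1 Related Work

Lexicographic RL goes back to Gábor et al. [1998]. Wray et al. [2015] use the fact that a slack of $\tau$ per state can accumulate to $\tau/(1-\gamma)$, which also underlies our threshold.

Tabular SARSA converges when its policy is greedy in the limit [Singh et al., 2000]. Known failures of on-policy control include chattering under function approximation [Gordon, 1996], multiple fixed points under Boltzmann exploration [Asadi and Littman, 2017], and suboptimal limits of Monte Carlo control [Oliviers and Vinnicombe, 2026]. We obtain complexity lower bounds for a one-step tabular method with vanishing exploration.

Prediction is PSPACE-hard for the simplex method and a form of policy iteration [Fearnley and Savani, 2015], and for online gradient descent [Chatziafratis et al., 2019]. Those reductions control the sequence of updates. Ours must withstand sampling noise and arbitrary relative update speeds. Jaggard et al. [2015] prove hardness for asynchronous systems whose update rules are given as circuits.

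Our network borrows from asynchronous circuit design: handshakes [Muller and Bartky, 1959], threshold gates with hysteresis [Fant and Brandt, 1996], and three-stage dual-rail rings [Sparsø and Furber, 2001]. The new step is to realise such a network in a $Q$-table. Our PPAD reduction adapts those for threshold games [Papadimitriou and Peng, 2021; Deligkas et al., 2022].

## 2 Background

**Multi-Objective MDPs.** A MOMDP has a finite state set $S$, finite action sets $A(s)$, a transition kernel, an initial distribution, bounded rewards $R_1,\dots,R_m$, and discounts $\gamma_i\in(0,1)$. Terminal states have value zero and trigger a restart. Conditions on states refer to non-terminal states. We write $J_i(\pi)$ for the expected discounted return under $R_i$. A policy is *lexicographically optimal* if it maximises $(J_1,\dots,J_m)$ in lexicographic order. When all discounts equal $\gamma$, we write $H=1/(1-\gamma)$.

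Let $A_0(s)=A(s)$, and define successively
$$q_i(s,a)=\mathbb E[R_i+\gamma_i v_i(s')],\qquad v_i(s)=\max_{a\in A_{i-1}(s)}q_i(s,a),$$
with $A_i(s)$ the set of maximisers. Every policy supported on $A_m$ is lexicographically optimal. The *gaps* are
$$g_i=\min\{v_i(s)-q_i(s,a): s\in S,\ a\in A_{i-1}(s)\setminus A_i(s)\},\qquad g=\min_i g_i,$$
where $\min\emptyset=\infty$. Skalse et al. assume the following condition, which implies $\tau<g$:
$$0<\tau<\min_{i,\,s,\,a\ne a'}|q_i(s,a)-q_i(s,a')|.\tag{C}$$

**Lexicographic SARSA.** Given a table $Q=(Q_1,\dots,Q_m)$, let $\Delta_0(s)=A(s)$ and
$$\Delta_i(s)=\{a\in\Delta_{i-1}(s): Q_i(s,a)\ge \max_{a'\in\Delta_{i-1}(s)}Q_i(s,a')-\tau\}.$$
The *greedy policy* is uniform on $\Delta_m(s)$. The agent follows it, except that with probability $\epsilon_{s,t}$ it acts uniformly at random. At step $t$ it updates the current pair by
$$Q_i(s,a)\leftarrow(1-\alpha_t(s,a))Q_i(s,a)+\alpha_t(s,a)\big(R_i+\gamma_iQ_i(s',a')\big),$$
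where $a'$ is its next action. Expected SARSA averages over $a'$. Unless stated otherwise, our results cover both rules.

**Schedules.** The rates $\alpha_t(s,a),\epsilon_{s,t}\in[0,1]$ may depend on the whole history before the transition at step $t$. We set $\alpha_t(s,a)=0$ for pairs not being updated. A schedule is *admissible* if, almost surely and for all $s,a$,
$$\sum_t\alpha_t(s,a)=\infty,\qquad\sum_t\alpha_t(s,a)^2<\infty,\qquad\epsilon_{s,t}\to0.$$
It is *$\nu$-small* if, in addition, $\sum_t\alpha_t(s,a)^2\le\nu$ and $\epsilon_{s,t}\le\nu$ always hold.

The *harmonic* schedule uses $\alpha=1/(k+1/\nu)$ at the $k$th update of a pair and $\epsilon=1/(k+1/\nu)$ at the $k$th visit to a state. In all our examples, every state is reachable and can reach a terminal state. The conditional Borel–Cantelli lemma then shows that this schedule visits every pair infinitely often, so it is $\nu$-small.

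## 3 On-Policy Lexicographic Reinforcement Learning

### 3.1 The Tolerance Threshold

We begin with a small counterexample. Take $\tau=1$, one reward and one non-terminal state. The action *stop* terminates with reward $0$, and *go* loops with reward $1-\gamma/2$. The gap is $(1-\gamma/2)H>1$, so (C) holds.

Run Expected SARSA from $Q=0$. While $X=Q(\text{go})$ lies in $[0,1]$, the agent acts uniformly, and the target $1-\gamma/2+\gamma X/2$ also lies in $[0,1]$. The policy therefore stays uniform forever, under every schedule.

The proof of Skalse et al. treats the value of the selected action as converging to the maximum estimated value, but it is only guaranteed to be within $\tau$ of that maximum. This objection does not apply to their off-policy rules. Accounting for the difference costs exactly a factor $1-\gamma$. Proofs follow the references.

**Theorem 1.**

1. *Suppose $0<\tau<(1-\gamma_i)g_i$ for all $i$. For every initial table and admissible schedule, almost surely $Q_i\to q_i$ for all $i$, and the greedy policy is eventually lexicographically optimal.*
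2. *Suppose $\tau<g<H\tau$. There are an initial table, a $\nu>0$, and a MOMDP with one non-terminal state, two actions, two rewards and gap $g$, satisfying (C), such that the following holds. Under every $\nu$-small schedule, with probability at least $0.99$, the greedy policy is never optimal.*

### 3.2 Hardness Beyond the Threshold

One might hope that the failures in Theorem 1 come from a few recognisable patterns. Our main result shows that they do not, even close to the threshold.

**Theorem 2.** *Fix a rational $\gamma\in[3/4,1)$ and $\tau=1$. There is $c_\gamma>0$ such that every language in PSPACE has a polynomial-time map from words to pairs of a MOMDP and an initial table, with the following properties. The MOMDP has two rewards and one or two actions per state, satisfies (C), and has $g>H-3$. Under every $c_\gamma|S|^{-5}$-small schedule, with probability at least $0.99$:*

1. *if the word is in the language, the greedy policy is eventually the unique lexicographically optimal policy;*
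2. *otherwise, the greedy policy is never optimal, and neither it nor $Q_1$ converges.*

Planning in these MOMDPs is trivial. Continuing is free and stopping is costly, so the optimal policy never stops. The difficulty comes entirely from the learning rule. The construction also gives an unconditional lower bound.

**Corollary 1.** *There are arbitrarily large instances of the first kind in Theorem 2 on which, with probability at least $0.99$, the greedy policy becomes optimal only after $2^{\Omega(|S|)}$ steps. Under the harmonic schedule it needs $\exp(2^{\Omega(|S|)})$ steps.*

### 3.3 Tolerances Above the Gap

When $\tau>g$, failure can occur from every initial table.

**Proposition 1.** *There are two-reward MOMDPs on which the following hold almost surely, for every initial table and admissible schedule.*

1. *For any $\gamma$ and any gap with $(1-\gamma)\tau<g<\tau$, the greedy policy changes infinitely often.*
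2. *For any $\gamma>1/2$ and $M>0$, the greedy policy converges to a policy $\pi$ with $J_2(\pi^*)-J_2(\pi)=M$, where $\pi^*$ is lexicographically optimal.*

Part 1 shows that oscillation occurs on an open interval of tolerances. Part 2 shows that the bound $\tau H$ on the second reward, in Proposition 1 of Skalse et al., fails for on-policy updates.

A modified algorithm might avoid oscillation by mixing the actions between which it alternates. Let $q_\pi$ be the table of true action values of a stationary policy $\pi$. Call $\pi$ *$\delta$-self-consistent* if each action it uses at $s$ lies in $\Delta_m(s)$ for some table $Q$ with $\|Q-q_\pi\|_\infty\le\delta$.

**Theorem 3.** *A $\delta$-self-consistent policy exists for every $\delta>0$. If $\tau<g$, one can be computed in polynomial time. For $\tau=1$, every rational $\gamma\in(0,1)$ and every $\zeta>0$, there is a constant $\delta>0$ for which finding one is PPAD-hard, even with two rewards, two actions and $g\ge1-\zeta$.*

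## 4 Discussion and Conclusions

On-policy lexicographic learning has two thresholds. The ratio $g/\tau=H$ marks where convergence from every initial table is guaranteed. The ratio $g/\tau=1$ marks where finding a self-consistent policy becomes PPAD-hard. Between them the optimal policy is self-consistent, but deciding whether the learner reaches it can be PSPACE-hard.

Theorem 2 takes the initial table as part of the input and uses some states with a single action. For Expected SARSA we also show how to give every state two actions. We leave open hardness from the zero table, and whether the additive constant $3$ can be removed.

## 5 Threshold Proof

All tables stay bounded, since rewards are bounded and $\gamma_i<1$. We use the following standard estimate.

**Lemma 1.** *Let $X_{t+1}=(1-\alpha_t)X_t+\alpha_tY_t$, where $|Y_t|\le B$ and $\alpha_t\in[0,1]$ is determined by the history $\mathcal F_t$. Let $\bar X$ follow the same recursion from $X_0$ with the mean target $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$.*

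1. *If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ almost surely, then almost surely all limit points of $X_t$ lie in $[\liminf\bar Y_t,\limsup\bar Y_t]$.*
2. *If $\sum\alpha_t^2\le\nu$, then $\Pr(\sup_t|X_t-\bar X_t|>\eta)\le4B^2\nu/\eta^2$.*

*Proof.* Let $N_t=\sum_{k<t}\alpha_k(Y_k-\bar Y_k)$ and $Z_t=X_t-\bar X_t-N_t$. Then $Z_0=0$ and $Z_{t+1}=(1-\alpha_t)Z_t-\alpha_tN_t$.

In part 1 the martingale $N_t$ converges, so $Z_t\to-N_\infty$ and $X_t-\bar X_t\to0$. The claim holds for $\bar X$ because $\sum\alpha_t=\infty$. In part 2, $\sup|Z_t|\le\sup|N_t|$, and Doob's inequality gives $\Pr(\sup|N_t|>\eta/2)\le4B^2\nu/\eta^2$. ∎

*Proof of Theorem 1, part 1.* Suppose inductively that eventually $\Delta_{i-1}=A_{i-1}$. Let $U$ and $L$ be the limits superior of $\max_{s,a}(Q_i-q_i)^+$ and $\max_{s,a}(q_i-Q_i)^+$. Let $M_t(s)=\max_{a\in A_{i-1}(s)}Q_i(s,a)$.

The mean of $Q_i(s,\cdot)$ under the agent's behaviour lies in $[M_t(s)-\tau-o(1),\,M_t(s)+o(1)]$. Lemma 1 gives $U\le\gamma_iU$ and $L\le\gamma_i(L+\tau)$. Hence $U=0$ and
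$$L+\tau\le\tau/(1-\gamma_i)<g_i.$$

For $a\in A_{i-1}(s)\setminus A_i(s)$ we therefore have $M_t(s)-Q_i(s,a)\ge g_i-L-o(1)>\tau$ for large $t$. So eventually $\Delta_i\subseteq A_i$, and every greedy action has $q_i(s,a)=v_i(s)$. Lemma 1 now gives $L\le\gamma_iL$, so $Q_i\to q_i$. Since $\tau>0$, eventually $\Delta_i=A_i$. ∎

**Stopping Problems.** From now on we rescale so that $\tau=1$. In a *stopping problem*, every non-terminal state has an action *go* with rewards $(0,0)$. A state may also have an action *stop*, which terminates with rewards $(-c,2H)$ if the state is *eager* and $(-c,-2H)$ if it is *reluctant*. Here $1<c\le2H$ is the state's *cost*. Always going is optimal, the gap is the least cost, and (C) holds.

We initialise the stop entries exactly, set $Q_2(s,\text{go})=0$, and choose $X_s:=Q_1(s,\text{go})$ in $[-2H,0]$. The stop entries then never change, $Q_1$ stays in $[-2H,0]$, and $|Q_2(s,\text{go})|\le2\gamma H=2H-2$. The second reward therefore breaks every tie, towards stop at eager states and towards go at reluctant ones.

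Let $b_s=1$ if the greedy action is go and $b_s=0$ otherwise. Let $V_s$ be the $Q_1$-value of the greedy action. Then:

| State | Threshold | $b_s=1$ when | $V_s$ |
|---|---|---|---|
| eager | $\theta_s=1-c$ | $X_s>\theta_s$ | $-c+b_s+(X_s-\theta_s)^+$ |
| reluctant | $\theta_s=-1-c$ | $X_s\ge\theta_s$ | $-c-b_s+(X_s-\theta_s)^+$ |

Under a $\nu$-small schedule, exploration moves the mean of $Q_1(s,\cdot)$ at most $2H\nu$ away from $V_s$.

*Proof of Theorem 1, part 2.* Take one eager state of cost $g$ at which go loops, and start from $X=-\gamma g$. This is below the threshold by $d=1-g/H>0$. While the greedy action is stop, the mean target is at most $-\gamma g+2H\nu$.

For small $\nu$ we have $2H\nu<d/2$, and Lemma 1 gives $\sup|X-\bar X|\le d/2$ with probability at least $0.99$. On this event, induction shows that $X$ never reaches the threshold. ∎

## 6 PSPACE-Hardness Proof

We reduce from iterated circuit evaluation. We are given a bit string $\omega_0$ and a length-preserving map $F$, computed by $n$ two-input NAND gates with every output a gate. Let $\omega_k=F^k(\omega_0)$. We are promised that once the first bit of $\omega_k$ is $1$, it remains $1$.

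Deciding whether this bit ever equals $1$ is PSPACE-hard. To see this, let $F$ perform one step of a polynomial-space machine, with the first bit recording acceptance.

### 6.1 The Network

The network consists of *cells*, each with a signal $z\in\{0,1,2,3\}$. It contains three copies of the circuit, called *stages*, indexed by $j\in\mathbb Z_3$.

In each stage, every gate has two cells, its positive and negative *rails*. The positive rail is the OR of the negative rails of the gate's inputs. The negative rail is the AND of their positive rails. The inputs of stage $j$ are the outputs of stage $j-1$. Let $y^+$ and $y^-$ be the rails of the first output of stage $0$.

Stage $j$ also has an enabling cell $E_j$, a completion cell $C_j$ and an inhibiting cell $K_j$. There is one accepting cell, $\mathrm{acc}$. Every cell has an input sum $\sigma$ and two levels $\ell<h$:

| Cell | $\sigma$ | $\ell$ | $h$ |
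|---|---|---|---|
| OR rail of stage $j$ with inputs $y,y'$ | $20z(E_j)+z(y)+z(y')$ | 6 | 63 |
| AND rail of stage $j$ with inputs $y,y'$ | $20z(E_j)+z(y)+z(y')$ | 6 | 66 |
| $C_1,C_2$ | sum of $z$ over the stage's $2n$ rails | 0 | $4n$ |
| $C_0$ | the same, with $y^-$ counted twice | 0 | $4n+3$ |
| $K_j$ | $z(C_j)$ | 0 | 3 |
| $E_j$ | $z(C_{j-1})+3-z(K_{j+1})$ | 0 | 6 |
| $\mathrm{acc}$ | $z(y^+)$ | $-3$ | 3 |

A cell is meant to rise when $\sigma\ge h$, fall when $\sigma\le\ell$, and otherwise keep its state. Its *drive* $u$ is the affine function of $\sigma$ that equals $-1$ at $\ell+\frac14$ and $1$ at $h-\frac14$.

Let $\mu$ be a quarter of the least slope of these functions. Then $\mu<1/100$ and $\mu=\Theta(1/n)$. Since $\sigma$ is an integer,
$$\begin{aligned}\sigma\ge h&\Rightarrow u\ge1+\mu,&\qquad \sigma<h&\Rightarrow u\le1-\mu,\\ \sigma\le\ell&\Rightarrow u\le-1-\mu,&\qquad\sigma>\ell&\Rightarrow u\ge-1+\mu.\end{aligned}\tag{1}$$
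The table also gives $|u|\le3$ always, and $|u|\le5/4$ except at a completion cell with $\sigma>h$.

### 6.2 The MOMDP

Since $\gamma^2H=H-1-\gamma>H-2$, we can fix rationals $G\in(8H/9,H)$ and $D$ with
$$H-2<\gamma D<\gamma^2G.$$
Let $\rho=\rho_0\mu$, where $\rho_0>0$ is a sufficiently small rational depending only on $\gamma$.

We build a stopping problem whose initial distribution is uniform on the non-terminal states. It has an eager state $*$ of cost $G$. As in Theorem 1, this state sustains an underestimate of its own value, and it will pass that error to all other states.

**Cells.** A cell $x$ consists of four states. Its *register* has only the action go. Its three *comparators*, $x.\mathrm{lo}$, $x.\mathrm{mid}$ and $x.\mathrm{hi}$, have both actions, and go leads deterministically to the register. Their thresholds are
$$\theta=\gamma(-D+\gamma\rho d),\qquad d=-\tfrac12,\ 0,\ \tfrac12\ \text{ respectively}.$$
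The comparators $K_j.\mathrm{lo}$ and $K_j.\mathrm{hi}$ are reluctant, and all others are eager. This determines the cost $c_k$ of each comparator $k$. For small $\rho_0$, all costs lie in $(H-3,2H]$.

The cell's signal is
$$z(x)=b_{x.\mathrm{lo}}+2b_{x.\mathrm{hi}}.$$
The middle comparator provides memory. Noise can make it flicker, so the outer two are used to certify that a change is complete.

**Registers.** For a cell $x$, expand
$$u+2b_{x.\mathrm{mid}}-1=a_0+\sum_k a_kb_k,$$
where $k$ ranges over comparators. We have $a_k\ge0$ for eager $k$ and $a_k\le0$ for reluctant $k$. Also $|a_0|\le4$ and $\sum_k|a_k|\le6$.

The register moves to comparator $k$ with probability $\rho|a_k|$. It moves to $*$ with probability
$$p=\frac{D/\gamma-\rho a_0-\rho\sum_k|a_k|c_k}{G},$$
and otherwise terminates. Since $p=D/(\gamma G)+O(\rho)$ and $D<\gamma G$, these are valid probabilities with $p\ge6\rho$ when $\rho_0$ is small.

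**The State $*$.** Let $c$ be the cost of $\mathrm{acc.hi}$. At $*$, go leads to $\mathrm{acc.hi}$ with probability
$$\kappa=\frac{1-G/H}{\gamma(G-c+1/2)}$$
and otherwise loops. Here $1<(1-\gamma^2)G-\frac12\le G-c+\frac12\le H$. Thus $\kappa<1$, and $\kappa$ is bounded below by a positive constant.

**Dynamics.** Write a register's entry as $X=-D+\gamma\rho w$, and a comparator's entry as $X=\gamma(-D+\gamma\rho\xi)$. A comparator update is exactly
$$\xi\leftarrow(1-\alpha)\xi+\alpha w,$$
and its bit records which side of $d$ the value $\xi$ is on.

Let $\bar w$ correspond to $\bar X$ in Lemma 1. A register update is $\bar w\leftarrow(1-\alpha)\bar w+\alpha T$. By the formulas for $V_s$, up to an error of $2H\nu/\rho$,
$$T=u+2b_{\mathrm{mid}}-1+\sum_k|a_k|(X_k-\theta_k)^++\frac p\rho(V_*+G).\tag{2}$$
Up to an error of $2H\nu$, the mean target of $X_*$ is
$$\theta_*+\gamma(1-\kappa)(V_*+G)+\gamma\kappa\big(V_{\mathrm{acc.hi}}+c-\tfrac12\big).\tag{3}$$

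**Initial Table.** Set $X_*=\theta_*-\gamma\kappa/2$. Set $w=\xi=1$ in $E_1$, $C_1$, $K_1$, and the rails of stage $1$ that are true on input $\omega_0$. Set $w=\xi=-1$ in all other cells.

**Noise.** Let $\eta=\min(\gamma\rho\mu/4,\gamma\kappa/8)$, so $\eta=\Theta(n^{-2})$. Since $|S|=\Theta(n)$, we can choose $\nu=c_\gamma|S|^{-5}$ so that
$$2H\nu\le\min(\rho\mu/8,\gamma\kappa/8),\qquad16H^2|S|\nu/\eta^2\le0.01.$$
By Lemma 1, with probability at least $0.99$, we have $|X-\bar X|\le\eta$ at all times, at $*$ and at every register. In particular,
$$|w-\bar w|\le\mu/4.\tag{4}$$
We fix a run in this event on which every pair has $\sum_t\alpha_t=\infty$. The rest of the argument is deterministic.

Let $t_A\le\infty$ be the first time at which $b_{\mathrm{acc.hi}}=1$. By (3) and induction, $X_*\le\theta_*-\gamma\kappa/4$ up to time $t_A$. So $*$ stops and $V_*=-G$ throughout this period.

While all $|\xi|\le5$, the sum in (2) is at most $33\rho$, which is at most $\mu/8$ for small $\rho_0$. Up to time $t_A$, a second induction therefore gives $|w|,|\xi|\le5$ and
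$$|T-(u+2b_{\mathrm{mid}}-1)|\le\mu/4.\tag{5}$$

### 6.3 Behaviour of a Cell

Call a cell *up* if $\bar w\ge\mu/2$ and $b_{\mathrm{mid}}=1$, and *high* if also $b_{\mathrm{lo}}=1$. Call it *down* if $\bar w\le-\mu/2$ and $b_{\mathrm{mid}}=0$, and *low* if also $b_{\mathrm{hi}}=0$. High cells have $z\ge1$, and low cells have $z\le1$. A quantity *settles* at a value if it eventually always equals that value.

**Lemma 2.** *Parts 1 and 2 hold up to time $t_A$. Parts 3 and 4 hold if $t_A=\infty$.*

1. *While $\sigma>\ell$, an up cell stays up and a high cell stays high.*
2. *Suppose a cell is low at time $t$, has $\sigma>\ell$ and $u\le5/4$ during $[t,t')$, and has $b_{\mathrm{hi}}=1$ at $t'$. Then it is up at $t'$. In particular, it is high at $t'$ if $z=3$.*
3. *If eventually $\sigma\ge h$ always holds, or eventually the cell is always high with $u\ge-2/5$, then $z$ settles at $3$.*
4. *If eventually $u\ge3/4$ always holds, then $b_{\mathrm{lo}}$ settles at $1$.*

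*The mirror images of parts 1–3 also hold. These exchange up with down, high with low, $u$ with $-u$, $b_{\mathrm{hi}}=1$ with $b_{\mathrm{lo}}=0$, $z=3$ with $z=0$, $\sigma>\ell$ with $\sigma<h$, and $\sigma\ge h$ with $\sigma\le\ell$.*

*Proof.* 1. By (1) and (5), $T\ge3\mu/4$, so $\bar w\ge\mu/2$ persists. By (4), $w>0$. Neither the lower nor the middle comparator can therefore switch off.

2. The upper comparator can switch on only when $w\ge1/2$, which implies $\bar w>1/3$. Some earlier register update in $[t,t')$ thus took $\bar w$ above $1/3$, and its target exceeded $1/3$. This requires $b_{\mathrm{mid}}=1$, since otherwise $T\le1/4+\mu/4$. The cell is up immediately after that update, and part 1 applies.

3. If $\sigma\ge h$, then $T\ge3\mu/4$ regardless of $b_{\mathrm{mid}}$. Hence $\liminf w>0$, and $b_{\mathrm{mid}}$ settles at $1$. Under either hypothesis we then eventually have $T\ge3/5-\mu/4$. So $\liminf w>1/2$, and both outer bits settle at $1$.

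4. Eventually $T\ge-1/4-\mu/4$, so $\liminf w>-1/2$.

Reversing signs proves the mirror images. ∎

### 6.4 Behaviour of the Ring

We divide the run into rounds $k=1,2,\dots$, and write $j=k\bmod3$. In round $k$, a rail of stage $j$ is *live* if it is true on input $\omega_{k-1}$. A rail of stage $j+1$ is live if it is true on input $\omega_k$. The other rails of these two stages are *dead*.

A round starts with $E_j$, $C_j$, $K_j$ and the live rails of stage $j$ high, and all other cells of the three stages low. The initial table has this form. The round consists of eight consecutive phases:

| Phase | Moving cells | Ends at the first time that |
|---|---|---|
| 1 | $E_{j+1}$ rises | $z(E_{j+1})=3$ |
| 2 | live rails of stage $j+1$ rise | $\sigma(C_{j+1})\ge h$ |
| 3 | $C_{j+1}$ rises | $z(C_{j+1})=3$ |
| 4 | $K_{j+1}$ rises | $z(K_{j+1})=3$ |
| 5 | $E_j$ falls | $z(E_j)=0$ |
| 6 | live rails of stage $j$ fall | $\sigma(C_j)=0$ |
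| 7 | $C_j$ falls | $z(C_j)=0$ |
| 8 | $K_j$ falls | $z(K_j)=0$ |

**Lemma 3.** *Up to time $t_A$, each non-moving cell of the three stages keeps its status, high or low. When a phase ends, its rising cells are high and its falling cells are low.*

*If $t_A=\infty$, every phase ends, except phase 2 of a round in which $j+1=0$ and $y^+$ is live. In that phase, $z(y^+)$ settles at $3$.*

*Proof.* For the first assertion we use induction on time. By parts 1 and 2 of Lemma 2, it suffices to check three things: high and rising cells have $\sigma>\ell$, low and falling cells have $\sigma<h$, and completion cells have $\sigma\le h$. The last condition ensures $|u|\le5/4$.

- *Dead rails.* A dead OR rail has two low inputs, so $\sigma\le62$. A dead AND rail has a low input, so $\sigma\le64$.
- *Other rails.* A rail of stage $i$ has $\sigma\le46$ if $z(E_i)<3$, and $\sigma\ge20$ if $z(E_i)>0$. The first case covers stage $j-1$ throughout, stage $j+1$ in phase 1, and stage $j$ in phases 6–8. The second covers all remaining cases.
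- *Completion cells.* If all rails of a stage are low, then $\sigma\le h/2$. If one is high, then $\sigma>0$. In phases 2 and 6, the required inequalities for $C_{j+1}$ and $C_j$ respectively hold by the definition of the phase. Dead rails have $z\le1$, so $\sigma\le h$, and equality forces $z=3$ on every live rail. Thus all rising rails have $z=3$ when phase 2 ends. All falling rails have $z=0$ when phase 6 ends.
- *Inhibiting cells.* We have $z(C_{j+1})<3$ in phases 1–3 and $z(C_{j+1})>0$ afterwards. We have $z(C_j)>0$ in phases 1–7 and $z(C_j)\le1$ in phase 8. Finally, $z(C_{j-1})\le1$ throughout.
- *Enabling cells.* Stage $j-1$ is low, so $\sigma(E_{j+1})\ge2$ and $\sigma(E_j)\le4$. In phases 1–4, $z(K_{j+1})<3$ gives $\sigma(E_j)>0$. Throughout the round, $z(K_j)>0$ gives $\sigma(E_{j-1})<6$.

This proves the first assertion. In particular, phase 8 ends in the starting configuration of the next round.

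Now suppose that $t_A=\infty$ and some phase lasts forever. Parts 3 and 4 of Lemma 2 give three facts.

(a) Stage $j-1$ is low, so $u(C_{j-1})\le0$. The signals of $C_{j-1}$ and then $K_{j-1}$ settle at $0$.

(b) If $E_i$ is high and $K_{i+1}$ is low, then $u(E_i)\ge-4/11$, so $z(E_i)$ settles at $3$. The rails of stage $i$ then have $\sigma\ge60$ and $u\ge3/4$. Its high rails settle at $3$, and its dead rails settle at $1$. If the stage is the initial one or has completed its phase 2, then $\sigma(C_i)$ settles at $h$. (For $i=0$, completing phase 2 requires $y^-$ to be live.) The signals of $C_i$ and then $K_i$ therefore settle at $3$.

(c) If $E_j$ is low, then by (a) it eventually has $u\le0$. The signals of $E_j$, the rails of stage $j$, $C_j$ and $K_j$ settle at $0$, in that order.

Facts (a) and (b), with $i=j$, show that phase 1 ends. Facts (a) and (b), with $i=j+1$, show that phases 3–5 end. Fact (c) shows that phases 6–8 end.

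In phase 2, fact (b) applies to both stages. Induction through the gates shows that each live rail of stage $j+1$ eventually has $\sigma\ge h$, and so settles at $3$. The dead rails settle at $1$. Hence $\sigma(C_{j+1})$ reaches $h$ unless $j+1=0$ and $y^-$ is dead. This is the stated exception. ∎

### 6.5 Completing the Reduction

*Proof of Theorem 2.* The construction takes polynomial time. All costs exceed $H-3\ge1$, which gives (C) and the bound on $g$. The initial distribution has full support, so always going is the unique optimal policy.

Suppose that the first bit of $\omega_k$ is never $1$. Then $y^+$ stays low. By Lemma 2, $\mathrm{acc}$ also stays low, so $t_A=\infty$ and the greedy policy always stops at $*$. By Lemma 3 there are infinitely many rounds, so $z(E_0)$ takes each of the values $0$ and $3$ infinitely often. Its register therefore has $w\ge1/2$ infinitely often and $w\le-1/2$ infinitely often. Neither the policy nor $Q_1$ converges.

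Suppose instead that the first bit eventually equals $1$. If $t_A$ were infinite, the run would reach the exceptional phase of Lemma 3. Then $z(\mathrm{acc})$ would settle at $3$, a contradiction. So $t_A<\infty$, and $\mathrm{acc}$ is up at time $t_A$ by part 2 of Lemma 2.

The last two terms of (2) are always non-negative, so the lower bound on $T$ in (5) remains valid after $t_A$. The cell $\mathrm{acc}$ always has $u\ge0$. It therefore stays up with $T\ge1-\mu/4$, and $b_{\mathrm{acc.hi}}$ settles at $1$.

By (3), eventually $X_*>\theta_*$, and so $V_*+G>1$. Since $p\ge6\rho$, equation (2) then gives $T>1$ in every cell. All comparator bits settle at $1$, and the greedy policy eventually always goes. ∎

*Remark.* For Expected SARSA, we can give each register an eager stop action of cost $2H$. This action is never greedy, and it changes a comparator's target by $O(\nu)$ without adding sampling noise. After decreasing $c_\gamma$, the rescaled target is still within $\mu/4$ of $\bar w$, which is all that the proof uses.

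*Proof of Corollary 1.* Let $F$ increment a $k$-bit counter, started at zero, and set the first bit on overflow. Then $|S|=O(k)$. The cell $\mathrm{acc}$ stays low until $y^+$ is live, so $\Omega(2^k)$ rounds precede $t_A$.

In every three consecutive rounds, the value $\bar w$ of $E_0$ passes above $1/3$ and below $-1/3$. An update moves it by at most $10\alpha$. The learning rates of this register must therefore sum to $\Omega(2^k)$ before $t_A$, and the policy is suboptimal until then. The sum over $t$ steps is at most $t$ in general, and at most $1+\log t$ under the harmonic schedule. ∎

## 7 Large-Tolerance Proofs

*Proof of Proposition 1.* For part 1, take one non-terminal state. Go loops with rewards $(-g,0)$, and stop terminates with rewards $(0,-2H)$. By Lemma 1, the stop entries converge to these rewards, and $\liminf Q_2(\text{go})\ge-2H+2$. So eventually the greedy action is go if go lies in $\Delta_1$, and stop otherwise.

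If it were eventually always go, Lemma 1 would give $Q_1(\text{go})\to-gH<-1$. If it were eventually always stop, it would give $Q_1(\text{go})\to-g>-1$. Each limit contradicts the assumed choice.

For part 2, since $\gamma>1/2$, we can choose $r\in(0,1)$ and $L$ with $r(\gamma+\dots+\gamma^L)>1$. Take a chain $s_0,\dots,s_L$ followed by a terminal state, starting at $s_0$. At $s_0$ the agent either terminates with rewards $(0,0)$ or advances with rewards $(0,M)$. Each later state has two advancing actions, with rewards $(0,0)$ and $(-r,2)$. The lexicographically optimal return is $(0,M)$.

By Lemma 1 and backward induction, the greedy policy eventually takes the second action at each of $s_L,\dots,s_1$. The $Q_1$-value of advancing from $s_0$ then converges to a number below $-1$. The limit policy terminates at once and has return $(0,0)$. ∎

*Proof of Theorem 3.* Associate with $\pi$ all policies that use $a$ at $s$ only if $q_\pi$ lies in the closure of $\{Q:a\in\Delta_m(s)\}$. This correspondence has non-empty convex values. Its graph is closed because $q_\pi$ is continuous in $\pi$. By Kakutani's theorem it has a fixed point, which is $\delta$-self-consistent for every $\delta>0$.

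If $\tau<g$, compute $A_m$ by solving $m$ MDPs in turn. A policy supported on $A_m$ has $q_\pi=q$, and this table has $\Delta_m=A_m$.

For hardness we use Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022, Theorem 2.1]. Each node of an instance is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to these rules:

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Fix a positive rational $\beta\le\min(\zeta/2,1/10)$, and let $\delta=\gamma\beta/5$. Each state $s$ will have one or two input states and a level $\lambda_s\in\{\beta,2\beta\}$. Stop terminates with rewards $(0,-2H)$. Go has rewards $(-1+\gamma\lambda_s,0)$ and moves to a uniformly chosen input. Stopping is optimal everywhere, and $g\ge1-2\beta\ge1-\zeta$.

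Let $\pi$ be $\delta$-self-consistent. Let $x_s\ge0$ be minus its $R_1$-value at $s$, and let $\bar x_s$ be the mean of $x$ over the inputs of $s$. Its $R_1$ action values are $0$ for stop and $-1+\gamma(\lambda_s-\bar x_s)$ for go. Its $R_2$ action values favour go by at least $2$. Since $2\delta<\gamma\beta/2$,
$$\bar x_s\ge\lambda_s+\beta/2\ \Rightarrow\ x_s=0,\qquad\bar x_s\le\lambda_s-\beta/2\ \Rightarrow\ x_s\ge1/2.\tag{6}$$
Decode $s$ as $0$ if $x_s=0$, as $1$ if $x_s\ge1/2$, and as $\bot$ otherwise.

Create one state per node. The output of a NOR gate has the gate's two inputs and level $\beta$, and (6) enforces the gate.

For a PURIFY gate, add an intermediate state $s$ of level $\beta$ whose only input is the gate's input. Give both outputs the single input $s$, with levels $\beta$ and $2\beta$. By (6), an input in $\{0,1\}$ is negated twice, and so is copied to both outputs. In every case, either $x_s\ge3\beta/2$ and the first output is $0$, or $x_s<3\beta/2$ and the second output is $1$.

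The decoded assignment therefore solves the instance, and it can be computed from $\pi$ by solving a linear system. ∎
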